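# Inexact HessianFR: Sharp Solver Tolerances for Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HessianFR algorithm for two-player sequential games solves a linear system with the follower's Hessian in every step. Its convergence theory assumes exact solves, while its implementations use crude ones. We determine how accurate the solves must be. For arbitrary nonlinear and time-varying solvers, and for all learning rates at which the exact method is stable, we reduce the question to the disjointness of two convex sets in the plane. The criterion is sharp up to its boundary and gives tolerances in closed form. For a convex leader and small steps, the critical relative error is $\sqrt3/2$. For a strongly nonconvex leader it is $c/(c+\ell)$, where $c$ is the ratio of the learning rates and $\ell$ bounds the leader's negative curvature. One extra Hessian-vector product raises this tolerance to its square root. We also obtain sharp tolerances for the inexact Uzawa method, nearly matching bounds on the number of conjugate gradient steps, and stochastic convergence with batches of size one.

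## 1. Introduction

Generative adversarial networks and adversarial training lead to sequential games
$$\min_x\max_y f(x,y),$$
in which a leader chooses $x$ and a follower responds with $y$. A standard local solution concept is the strict local minimax point [12]. At such a point, $f$ need not be convex in $x$.

Gradient descent ascent can be repelled by these points unless the ratio of its learning rates is large, and Li et al. [14] found the critical ratio. Follow-the-Ridge (FR) [6, 18] and gradient-descent-Newton (GDN) [20] remove this restriction by using the inverse of the follower's Hessian. Gao, Liu, Ng and Zhou [7] combined the two in HessianFR, where one linear solve supplies both the ridge correction and a damped Newton step. The guarantees for these methods assume an exact solve. The large-scale experiments in [7], however, mostly use a single conjugate gradient (CG) step or a scalar in place of the inverse. Recent methods for finding local minimax points, such as [9], use different iterations. We ask: *which accuracy guarantees on the inner solve keep HessianFR convergent?*

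The closest earlier results concern the inexact Uzawa method for convex-concave problems [1, 2, 5, 11] and its damped versions [4]. They give sufficient tolerances, notably the relative error $1/3$ [1]. We are not aware of a necessary and sufficient condition there, or of a sharp tolerance for a nonconvex leader.

Our tools come from robust control. We use the small-gain argument of Zames [19]; see [13] for related analyses of optimization methods. Describing a nonlinear map by a planar set is the idea of the scaled relative graph [16], whose connection with convex hulls of frequency responses appears in [3, 15]. Our contributions are as follows.

- We characterize, up to the boundary case, all convex accuracy tests that guarantee local convergence. The criterion covers every dimension and noncommuting Hessian blocks (Theorem 3.1).
- We evaluate the criterion at both ends of the HessianFR family. For small steps, the admissible errors fill a conic (Theorem 3.4 and Corollary 3.5). For full Newton steps, the Uzawa constant $1/3$ is optimal in general, and it improves to exactly $1/\sqrt5$ for Galerkin solvers such as CG (Corollary 3.2).
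- We prove a mean-square rate $O(1/t)$ with any batch size (Corollary 3.7), and we determine the required number of CG steps up to an additive term (Proposition 3.8).

## 2. Preliminaries

**Notation.** Write $z=(x,y)$, $u=\nabla_xf$, $v=\nabla_yf$ and $D=-\nabla_{yy}f$. When $D\succ0$, put $\langle a,b\rangle_D=a^\top Db$, with norm $\|\cdot\|_D$. Unmarked norms are Euclidean or spectral. At a critical point $z^*$, put
$$A=\nabla_{xx}f(z^*),\qquad B=\nabla_{xy}f(z^*),\qquad S=A+BD(z^*)^{-1}B^\top .$$
We assume that $f$ is $C^2$ near $z^*$. The point is a *strict local minimax* if $D(z^*)\succ0$ and $S\succ0$. For $\ell\ge0$ and $L>0$, let $\mathcal F(\ell)$ be the class of strict local minimax points, of any game in any dimension, with $A\succeq-\ell I$. Let $\mathcal F(\ell,L)$ be the subclass with $S\preceq LI$. The letters $C$ and $\varepsilon$ denote positive constants that may change between occurrences.

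### 2.1. The HessianFR Algorithm

HessianFR has a leader rate $\eta_x$, a gradient ascent rate $\eta_{y1}$ and a Newton rate $\eta_{y2}$. Put
$$\eta=\eta_x,\qquad c=\eta_{y2}/\eta_x>0,\qquad k=1+\ell/c .$$
The linear system and its exact solution are
$$Dp=r,\qquad r=cv-(\nabla_{yx}f)\,u .$$
A solver returns an approximation $d$ of $p$, with error $w=p-d$. The inexact algorithm is
$$x_{t+1}=x_t-\eta u_t,\qquad y_{t+1}=y_t+\eta d_t+\eta_{y1}v_t. \tag{2.1}$$
We take $\eta_{y1}=0$ unless stated otherwise. With exact solves, the Jacobian at $z^*$ has eigenvalues $1-\eta c$ and $1-\eta\lambda_i(S)$ [7]. The exact method is therefore strictly stable throughout $\mathcal F(\ell,L)$ precisely when $\eta c<2$ and $\eta L<2$.

### 2.2. Why Accuracy Tests

A truncated solver is usually nonlinear in $r$, so (2.1) need not have a Jacobian at $z^*$. We instead describe each solve by two numbers:
$$\alpha=\frac{\langle w,d\rangle_D}{\|d\|_D^2},\qquad \beta=\frac{\|w\|_D^2}{\|d\|_D^2}.$$

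**Definition 2.1 (Accuracy test).** A *test* is a compact convex set $K\subset\{(\alpha,\beta):\beta\ge\alpha^2\}$ containing the origin. A direction $d$ *passes* $K$ if $d=p=0$, or if $d\neq0$ and $(\alpha,\beta)\in K$. The test is *safe at* $z^*$ if there are $C$ and $\varrho<1$ such that
$$\|z_t-z^*\|\le C\varrho^t\|z_0-z^*\|$$
for every trajectory of (2.1) that starts close enough to $z^*$ and whose directions all pass $K$.

The solver may be discontinuous and may depend on the whole history. Since $\|p\|_D^2=(1+2\alpha+\beta)\|d\|_D^2$, each of the following is a test, for $0\le\delta<1$ and $0<\rho\le1\le\Gamma$.

- *Relative error:* $\|w\|_D\le\delta\|p\|_D$.
- *Galerkin:* $\|w\|_D\le\delta\|p\|_D$ and $\langle w,d\rangle_D=0$. Equivalently, $\alpha=0$ and $\beta\le\delta^2/(1-\delta^2)$.
- *Newton decrement:* $r^\top d\ge\rho\,r^\top D^{-1}r$ and $\|d\|_D\le\Gamma\|p\|_D$.

## 3. Inexact HessianFR

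We first prove the general criterion and evaluate it for full and for small steps. We then treat stochastic learning and the choice of solver.

### 3.1. Deterministic Algorithm

#### 3.1.1. Motivation

The substitution $y\mapsto D(z^*)^{1/2}y$ preserves the iteration and the quantities $\alpha,\beta,A,S$. In the proofs we therefore assume $z^*=0$ and $D(z^*)=I$. For quadratic $f$, we then have $v=B^\top x-y$ and $u=Sx-Bv$, and (2.1) becomes
$$
\begin{aligned}
x_{t+1}&=(I-\eta S)x_t+\eta Bv_t,\\
v_{t+1}&=(1-\eta c)v_t+\eta w_t,\\
d_t&=cv_t-B^\top u_t-w_t .
\end{aligned}\tag{3.1}
$$

To see how errors can sustain an oscillation, identify $\mathbb R^2$ with $\mathbb C$ and consider
$$f_\sigma(x,y)=-\tfrac{\ell}{2}|x|^2+\sqrt{\sigma+\ell}\;\mathrm{Re}(x\bar y)-\tfrac12|y|^2,\qquad\sigma>0 .$$
This game has $A=-\ell I$ and $S=\sigma I$. For complex $s\notin\{0,\ell\}$, substitution shows that
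$$(x_t,y_t,d_t,w_t)=\Big(\sqrt{\sigma+\ell},\ \ell-s,\ s(\ell-s),\ (s+c)(s+\sigma)\Big)(1+\eta s)^t \tag{3.2}$$
is a trajectory. Along it, $(\alpha,\beta)=(\mathrm{Re}\,\nu,|\nu|^2)$, where
$$\nu=\nu(s,\sigma)=\frac{(s+c)(s+\sigma)}{s(\ell-s)} .$$
Define the *critical set* as the closed convex hull
$$\mathcal B=\overline{\mathrm{conv}}\,\big\{(\mathrm{Re}\,\nu,|\nu|^2):\ |1+\eta s|=1,\ s\ne0,\ 0<\sigma\le L\big\}.$$
This set is unbounded (let $s\to0$) and lies in $\{\beta\ge\alpha^2\}$, so it is closed under increasing $\beta$. For $\eta c<2$ it has nonempty interior, because $\nu(-2/\eta,\sigma)$ is real and varies with $\sigma$.

#### 3.1.2. Convergence Analysis

The next theorem says that mixtures of the oscillations (3.2) are the only obstruction.

**Theorem 3.1 (Criterion for local convergence).** *Let $\eta c<2$ and $\eta L<2$, and let $K$ be a test.*

*(i) If $K\cap\mathcal B=\emptyset$, then $K$ is safe at every point of $\mathcal F(\ell,L)$. At each such point it remains safe for sufficiently small $\eta_{y1}>0$.*

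*(ii) If $K$ meets the interior of $\mathcal B$, then some quadratic game in $\mathcal F(\ell,L)$ has geometrically diverging trajectories that start arbitrarily close to $z^*$ and pass $K$ in every step.*

*Proof.* (i) *Step 1: separation.* Choose an affine function $\phi=1+\phi_1\alpha+\phi_2\beta$ that is positive on $K$ and nonpositive on $\mathcal B$. With $a=-\phi_1/2$,
$$\|d\|_D^2\,\phi(\alpha,\beta)=\|d-aw\|_D^2-(a^2-\phi_2)\|w\|_D^2 .$$
Taking $w=1$ and $d=1/\nu$ shows that $a^2-\phi_2=\gamma^2$ for some $\gamma\geq0$, and that
$$|1/\nu(s,\sigma)-a|\le\gamma\qquad(|1+\eta s|=1,\ s\ne0,\ 0<\sigma\le L). \tag{3.3}$$
On the compact set $K$, $\phi$ is bounded away from zero and $\beta$ is bounded. Hence passing directions satisfy $\|d-aw\|_D\ge(\gamma+2\varepsilon)\|w\|_D$ for some $\varepsilon>0$. Near $z^*$, where $D$ is close to $I$, this gives
$$\|d-aw\|\ge(\gamma+\varepsilon)\|w\|. \tag{3.4}$$

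*Step 2: reduction to scalars.* System (3.1), with input $w$ and output $d$, is causal and exponentially stable. Its transfer matrix at the point $1+\eta s$ is
$$T(s)=\frac{s}{s+c}\Big(B^\top(sI+S)^{-1}B-I\Big).$$
Since $BB^\top=S-A\preceq S+\ell I$, the matrix $G=(S+\ell I)^{-1/2}B$ has norm at most one. Thus $U=\begin{pmatrix}G\\(I-G^\top G)^{1/2}\end{pmatrix}$ satisfies $U^\top U=I$, and
$$T(s)=U^\top\,\mathrm{diag}\Big(\frac{s(\ell-s)}{s+c}(sI+S)^{-1},\ -\frac{s}{s+c}I\Big)\,U .$$
The middle matrix is normal. Its eigenvalues are the numbers $1/\nu(s,\lambda_i(S))$ and $-s/(s+c)$. The former lie in the disk (3.3).

For the latter, let $\sigma\to0$ in (3.3). The disk then contains the image of the circle $|1+\eta s|=1$ under $s\mapsto(\ell-s)/(s+c)$. This image is the circle with diameter
$$\Big[-\frac{2+\eta\ell}{2-\eta c},\ \frac{\ell}{c}\Big].$$
It encloses the corresponding circle for $\ell=0$, on which $-s/(s+c)$ lies. Therefore $\|T(s)-aI\|\le\gamma$ whenever $|1+\eta s|=1$.

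*Step 3: small gain.* For general $f$, let $u,v$ in (3.1) denote the linear parts of the gradients. The three equations then hold up to additive errors of norm at most $\theta\|z_t\|$. We can make $\theta$ arbitrarily small by restricting $z_t$ to a small ball and taking $\eta_{y1}$ small.

Suppose that $z_0,\dots,z_N$ lie in this ball, and let $\|\cdot\|_N$ denote the $\ell^2$ norm of a sequence over times $0,\dots,N$. Stability, causality and Parseval's identity give
$$
\begin{aligned}
\|d-aw\|_N&\le\gamma\|w\|_N+C(\|z_0\|+\theta\|z\|_N),\\
\|z\|_{N+1}&\le C(\|z_0\|+\|w\|_N+\theta\|z\|_N),
\end{aligned}
$$
with $C$ independent of $N$ and $\theta$. By (3.4), the first line implies $\varepsilon\|w\|_N\le C(\|z_0\|+\theta\|z\|_N)$. For small $\theta$, the second line then yields $\|z\|_{N+1}\le C_1\|z_0\|$, with $C_1>1$ independent of $N$.

By induction, the trajectory stays in the ball if $z_0$ is small. Applying the same estimate from time $t$, the tail $E_t=\sum_{i\ge t}\|z_i\|^2$ satisfies $E_t\le C_1^2(E_t-E_{t+1})$. Hence
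$$\|z_t\|^2\le E_t\le C_1^2(1-C_1^{-2})^t\|z_0\|^2 .$$

(ii) Let $(\alpha,\beta)\in K$ be interior to $\mathcal B$. It is then interior to the convex hull of finitely many generating points, with parameters $(s_i,\sigma_i)$. Replace each $1+\eta s_i$ by $R(1+\eta s_i)$, where $R>1$. If $R$ is close to one, the perturbed values $\nu_i$ still satisfy
$$(\alpha,\beta)=\sum_i\pi_i(\mathrm{Re}\,\nu_i,|\nu_i|^2)$$
for some probability vector $\pi$.

Take the direct sum of the games $f_{\sigma_i}$. In block $i$, use the trajectory (3.2), scaled so that $|d_0|^2=\pi_i$. All blocks grow like $R^t$, so every step produces the same pair $(\alpha,\beta)\in K$. Scaling the whole trajectory moves its starting point arbitrarily close to zero. ∎

Because $\|B\|^2\le L+\ell$ in our coordinates, the contraction factor in (i) depends only on $K,\eta,c,\ell,L$ and $\lambda_{\min}(S)$. As for the exact method, it does not depend on the condition number of $D$.

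#### 3.1.3. Relation to Other Algorithms

On quadratic games, HessianFR with $\eta_{y2}=1$ is GDN. If also $A\succeq0$, then (2.1) is the nonlinear inexact Uzawa method.

**Corollary 3.2 (Full Newton steps).** *Let $\eta c=1$ and $\eta L<2$. The critical values of the relative-error test and the Galerkin test are given, respectively, by*
$$\delta_*=\frac{2-\eta L}{2+\eta L+2\eta\ell},\qquad \frac{\delta_*^2}{1-\delta_*^2}=\frac{2-\eta L}{(2+\eta\ell)\big(2\eta\ell+\eta L(2+\eta\ell)\big)} .$$
*That is, case (i) of Theorem 3.1 holds for $\delta<\delta_*$ and case (ii) holds for $\delta>\delta_*$.*

*Proof.* Multiplying $s,c,\sigma,\ell$ by $\eta$ does not change $\nu$, so assume $\eta=c=1$. On the circle $|1+s|=1$, write $1/s=-\frac12+i\xi$ with $\xi\in\mathbb R$.

The relative-error test is cut out by a linear inequality in $(\alpha,\beta)$, so it suffices to check the generating points of $\mathcal B$. Since $\mathcal B$ is the closure of its interior, the critical value is given by $1/\delta_*=\sup|1+1/\nu|$. Now
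$$\Big|1+\frac1\nu\Big|=\Big|1+\frac{\sigma+\ell}{1+\sigma/s}\Big|\le1+\frac{2(L+\ell)}{2-L},$$
with equality at $s=-2$, $\sigma=L$. This proves the first formula.

For the second, put $\Lambda=1+\ell/2$, $\zeta=(2-L)/4$, $X=\xi^2$ and $Z=\sigma(X+\frac14)-\frac12$. Then $Z\le LX-\zeta$ and $\nu=(Z-i\xi)/(\Lambda-i\ell\xi)$, so
$$(\alpha,\beta)=\frac{(\ell X+\Lambda Z,\ X+Z^2)}{\Lambda^2+\ell^2X}.$$
Set
$$\beta_*=\frac{\zeta}{\Lambda(\ell+L\Lambda)},\qquad m=\frac{\Lambda(1+\ell^2\beta_*)}{\ell+L\Lambda},\qquad\omega=2\ell\beta_*-\frac m\Lambda .$$
Comparing coefficients gives
$$(\Lambda^2+\ell^2X)(\beta+\omega\alpha-\beta_*)=(Z+\ell\Lambda\beta_*)^2+m(LX-\zeta-Z)\ge0 .$$
Hence $(0,\beta)\notin\mathcal B$ for $\beta<\beta_*$. The point $(0,\beta_*)$ is attained at $\sigma=L$, $X=\Lambda^2\beta_*$. The set $\mathcal B$ also contains points with $\alpha<0$ (take $X=0$) and with $\alpha>0$ (take $X$ large). Since it is closed under increasing $\beta$, every $(0,\beta)$ with $\beta>\beta_*$ is interior. ∎

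For $\ell=0$, sufficiency of the first value is essentially the known Uzawa bound [1]. At $\ell=0$ and $\eta L=1$, the two critical values are $1/3$ and $1/\sqrt5$.

#### 3.1.4. Small Learning Rates

The experiments in [7] use small learning rates with a fixed ratio $c$. In this regime only the parameter $k=1+\ell/c$ matters. Let $\Omega_k$ be the set of points with $\beta\ge\alpha^2$ and
$$
\begin{cases}
k\sqrt\beta<2+(2-k)\alpha,&1\le k\le2,\\
(k-1)\beta+(k-2)\alpha<1,&k\ge2 .
\end{cases}\tag{3.5}
$$
Both conditions read $\beta<1$ at $k=2$. In terms of $\nu=\alpha\pm i\sqrt{\beta-\alpha^2}$, the boundary is a parabola for $k=1$, an ellipse for $1<k<2$, and a circle for $k\ge2$. For $k\le 2$, the exact solve $\nu=0$ is a focus.

**Lemma 3.3 (A common Lyapunov function).** *Let $K\subset\Omega_k$ be a test and let $z^*\in\mathcal F(\ell)$. There are a positive definite quadratic form $V$ in $z-z^*$ and a constant $\varepsilon>0$ such that*
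$$\langle\nabla V(z),(-u,d)\rangle\le-\varepsilon\big(V(z)+\|d\|^2\big)$$
*for all $z$ near $z^*$ and all $d$ that pass $K$ at $z$.*

*Proof.* By compactness, we may increase $\ell$ slightly and keep $K\subset\Omega_k$. Thus assume $k>1$ and $A+\ell I\succ0$.

First let $f$ be quadratic. Put $q=cv$ and $g=B^\top u=q-p$. For any $d$, differentiation in the direction $(-u,d)$ gives
$$
\begin{aligned}
\big(\tfrac12\|u\|^2\big)'&=-u^\top Au+\langle g,d\rangle,\\
\big(\tfrac12x^\top Sx\big)'&=-\|u\|^2-\langle g,v\rangle,\\
\big(\tfrac c2\|v\|^2\big)'&=\langle q,w-q\rangle .
\end{aligned}
$$

*Case $k\le2$.* For $h\ge k(k-1)$, define
$$\psi_h(\alpha,\beta)=2+(2-k)\alpha-\tfrac12\big(h\beta+k^2/h\big).$$
On $\Omega_k$ we have $\sqrt\beta<1/(k-1)$, because $\alpha\le\sqrt\beta$. So $h=k/\sqrt\beta$ is admissible, and it makes $\psi_h$ positive. At the origin, any large $h$ does so. The function $\psi_h$ is affine in $(\alpha,\beta)$ and concave in $h$, and $K$ is compact and convex. The minimax theorem [17] therefore gives a single $h$ with $\min_K\psi_h>0$.

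Take
$$V=\tfrac12\|u\|^2+\tfrac\ell2x^\top Sx+\tfrac c2(h-k+1)\|v\|^2,$$
which is positive definite since $h-k+1\ge(k-1)^2$. Completing the square in $q$ gives
$$
\begin{aligned}
V'&=-u^\top(A+\ell I)u-h\|q\|^2+\langle q,kd+hw\rangle-\langle p,d\rangle\\
&\le-u^\top(A+\ell I)u-\tfrac12\psi_h(\alpha,\beta)\|d\|^2 .
\end{aligned}
$$

*Case $k>2$.* Take $V=\frac12\|u\|^2+\frac c2x^\top Sx+\frac c2\|v\|^2$. Then
$$V'=-u^\top(S+cI)u-\|q\|^2+\langle p,w\rangle .$$
Since $S\succ0$ and $k>2$,
$$(k-1)\,u^\top(S+cI)u\ge u^\top(S+\ell I)u=u^\top(A+\ell I)u+\|g\|^2 .$$
By Cauchy–Schwarz, $\|p\|^2\le k\big(\|q\|^2+\|g\|^2/(k-1)\big)$. Therefore
$$V'\le-\frac{u^\top(A+\ell I)u}{k-1}-\frac{1-(k-2)\alpha-(k-1)\beta}{k}\,\|d\|^2 .$$

In both cases, passing directions satisfy $V'\le-\varepsilon(\|u\|^2+\|d\|^2)$. They also satisfy $\|p\|\le C\|d\|$, and the map $z\mapsto(u,p)$ is invertible. This proves the claim for quadratic $f$.

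The two displayed upper bounds on $V'$ are inequalities between quadratic forms in $(z,d)$, valid for every $d$. For general $f$, apply them to its quadratic part. The true $u$ and $p$ differ from their linear parts by $o(\|z\|)$, and $D=I+o(1)$. The resulting errors are $o(1)(\|z\|^2+\|d\|^2)$ and can be absorbed. ∎

**Theorem 3.4 (Criterion for small learning rates).** *Fix $c>0$, $\ell\ge0$ and a test $K$.*

*(i) If $K\subset\Omega_k$, then at every point of $\mathcal F(\ell)$ the test is safe for all sufficiently small $\eta$.*

*(ii) Suppose that a point of $K$ satisfies the strict reverse of (3.5). Then there are a game $f_\sigma$ and a fixed linear solver that always passes $K$, such that for every $\eta>0$ the iterates are unbounded from almost every starting point.*

*Proof.* (i) Since $V$ is quadratic and $\|u\|^2\le CV$ near $z^*$, Lemma 3.3 gives
$$V(z_{t+1})\le V(z_t)-(\varepsilon\eta-C\eta^2)\big(V(z_t)+\|d_t\|^2\big)\le(1-\varepsilon\eta/2)V(z_t)$$
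for small $\eta$.

(ii) Write the point as $(\mathrm{Re}\,\nu,|\nu|^2)$ with $\nu=\alpha+i\tau$. Moving it slightly towards the origin if necessary, assume $\nu\ne-1$. On $f_\sigma$, use the solver $d=p/(1+\nu)$. It has $w=\nu d$, so it passes $K$. The iteration is linear, and its eigenvalues over $\mathbb C$ are $1+\eta s_1$ and $1+\eta s_2$, where $s_1,s_2$ solve
$$(1+\nu)s^2+(c+\sigma-\nu\ell)s+c\sigma=0 .$$
It suffices to find $\sigma>0$ for which a root has positive real part.

At $\sigma=0$, one root is $(\nu\ell-c)/(1+\nu)$. Its real part has the sign of
$$\ell\beta+(\ell-c)\alpha-c=\ell\tau^2+(\ell\alpha-c)(1+\alpha).$$
For $k\ge2$, this is positive by hypothesis. It is also positive when $k<2$ and $\ell\alpha\ge c$, since the only exception, $\nu=c/\ell$, gives equality in (3.5). In these cases a small $\sigma>0$ works.

It remains to treat $k<2$ with $e:=c-\ell\alpha>0$. Since $k|\nu|\ge(2-k)|\alpha|$, the hypothesis implies $k|\nu|>|2+(2-k)\alpha|$. Squaring gives
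$$(c+\ell)^2\tau^2>4ce(1+\alpha).$$
Choose $\sigma=e(c-\ell)/(c+\ell)>0$. The roots of any polynomial $s^2+a_1s+a_0$ satisfy
$$\mathrm{Re}\,s_1\,\mathrm{Re}\,s_2\,|s_1+\bar s_2|^2=\mathrm{Re}\,a_1\,\mathrm{Re}(a_1\bar a_0)-(\mathrm{Im}\,a_0)^2 .$$
For our polynomial, the right side equals
$$\frac{c^2\sigma e}{|1+\nu|^4}\Big(\frac{4ce(1+\alpha)}{(c+\ell)^2}-\tau^2\Big)<0 .$$
Hence one root has positive real part. ∎

**Corollary 3.5 (Critical tolerances).** *For small learning rates, the critical values are as follows.*

| Test | Critical value |
|---|---|
| Relative error | $\delta_*=\sqrt{1-k^2/4}$ for $k\le\sqrt2$; $\ \delta_*=1/k$ for $k\ge\sqrt2$ |
| Galerkin | $\delta_*=2/\sqrt{4+k^2}$ for $k\le2$; $\ \delta_*=1/\sqrt k$ for $k\ge2$ |
| Newton decrement | $\rho_*=k/4$ for $k\le2$; $\ \rho_*=1-1/k$ for $k\ge2$ |

*Case (i) of Theorem 3.4 holds for $\delta<\delta_*$, and for $\rho>\rho_*$ with any $\Gamma$. Case (ii) holds for $\delta>\delta_*$, and for $\rho<\rho_*$ with large $\Gamma$.*

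*Proof.* We optimize each accuracy measure over the complement of $\Omega_k$. This suffices, because increasing $\beta$ turns equality in (3.5) into the strict reverse inequality. Setting $\alpha=0$ gives the Galerkin row.

For $k\ge2$, the complement is described by $\|p\|_D^2\le k\langle p,w\rangle_D$. This forces $\|w\|_D\ge\|p\|_D/k$ and $\langle p,d\rangle_D\le(1-1/k)\|p\|_D^2$. Both are equalities at $w=p/k$.

Now let $k<2$ and put $b=\beta^{-1/2}$. On the complement, $\alpha\le\min\{1/b,\ (k/b-2)/(2-k)\}$. Hence
$$\frac{\|p\|_D^2}{\|w\|_D^2}\le1+\min\Big\{b^2+2b,\ \frac{2kb-(2+k)b^2}{2-k}\Big\}.$$
The first expression is increasing, and it is the smaller one exactly when $b\le k-1$. The second peaks at $b=k/(2+k)$, which is at least $k-1$ exactly when $k\le\sqrt2$. The maximum is therefore $4/(4-k^2)$ for $k\le\sqrt2$, attained with $\alpha=k/(2-k)$. Otherwise it is $k^2$, attained at $w=p/k$.

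Finally, the complement satisfies $2+(2-k)\alpha\le k\sqrt\beta\le k(1+\beta)/2$. This rearranges to $\langle p,d\rangle_D\le\frac k4\|p\|_D^2$. Along the boundary $(c+\ell)^2\tau^2=4c(1+\alpha)(c-\ell\alpha)$, the ratio
$$\frac{\langle p,d\rangle_D}{\|p\|_D^2}=\frac{1+\alpha}{(1+\alpha)^2+\tau^2}$$
tends to $k/4$ as $\alpha\downarrow-1$. ∎

### 3.2. Stochastic Learning

#### 3.2.1. Motivation

The stochastic theorem of [7] makes each sampled Hessian accurate to within $\epsilon$. It uses batches of order $\epsilon^{-2}$, up to logarithms, and reaches an $O(\epsilon)$ neighborhood of $z^*$. By Lemma 3.3, it is enough for the *mean* direction to pass a test. The solver may thus have a bias that never vanishes.

#### 3.2.2. Convergence Analysis

**Theorem 3.6 (Local convergence with random solvers).** *Let $K\subset\Omega_k$ be a test, let $z^*\in\mathcal F(\ell)$, and let*
$$z_{t+1}=z_t+\eta_t(-\hat u_t,\hat d_t),\qquad\eta_t=\vartheta/(t+t_0).$$
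*Suppose that near $z^*$, conditionally on the past, $\hat u_t$ has mean $u_t$, the mean of $\hat d_t$ passes $K$, and both have uniformly bounded variance. Fix a sufficiently large $\vartheta$ and any $\epsilon>0$. If $t_0$ is large and $z_0$ is close to $z^*$, there is an event $\mathcal E$ of probability at least $1-\epsilon$ on which $z_t\to z^*$, and*
$$\mathbb E\big[\|z_t-z^*\|^2\mathbf 1_{\mathcal E}\big]=O(1/t).$$

*Proof.* Write $V_t=V(z_t)$, and take $\varepsilon$ from Lemma 3.3. For small $R$ and large $t_0$, expanding $V$ gives
$$\mathbb E_tV_{t+1}\le(1-\varepsilon\eta_t/2)V_t+C\eta_t^2\qquad\text{when }V_t\le R .$$
Let $N$ be the first time at which $V_t>R$, and put $\mathcal E=\{N=\infty\}$. The process $V_{t\wedge N}+C\sum_{i\ge t}\eta_i^2$ is a nonnegative supermartingale. Therefore
$$\Pr(N<\infty)\le\Big(V_0+C\sum_i\eta_i^2\Big)\Big/R\le\epsilon$$
for suitable $t_0$ and $z_0$. If $\vartheta\ge4/\varepsilon$, then $e_t=\mathbb E[V_t\mathbf 1_{N>t}]$ satisfies
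$$e_{t+1}\le\Big(1-\frac2{t+t_0}\Big)e_t+\frac{C\vartheta^2}{(t+t_0)^2},$$
and induction gives $e_t=O(1/t)$. The supermartingale converges almost surely, and by Fatou's lemma its limit vanishes on $\mathcal E$. ∎

Now let $f=\frac1n\sum_if_i$ with $f_i\in C^2$. In each step, draw three independent uniform batches, with average payoffs $\hat f_1,\hat f_2,\hat f_3$. For a damping parameter $\lambda\ge0$, set
$$\hat u=\nabla_x\hat f_1,\qquad\hat d=(\lambda I-\nabla_{yy}\hat f_3)^{-1}\big(c\nabla_y\hat f_2-(\nabla_{yx}\hat f_2)\,\hat u\big). \tag{3.6}$$
The independence differs from [7], where all three terms share one batch.

**Corollary 3.7 (Arbitrary batch sizes).** *Let $z^*\in\mathcal F(\ell)$ and $\mu=\lambda_{\min}(D(z^*))$. Suppose that $\nabla_{yy}f_i(z^*)\prec\lambda I$ for all $i$ and that $\mu/(\mu+\lambda)>\rho_*$. Then Theorem 3.6 applies to (3.6) for all batch sizes, including one.*

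*Proof.* By independence, the mean of $\hat d$ is $Mr$, where $M=\mathbb E(\lambda I-\nabla_{yy}\hat f_3)^{-1}$. Matrix inversion is operator convex on positive definite matrices. Hence $M\succeq(D+\lambda I)^{-1}\succeq\rho D^{-1}$ near $z^*$ for some $\rho\in(\rho_*,1)$. All sampled quantities are bounded there. So the variances are bounded, and $Mr$ passes the Newton decrement test for some $\Gamma$. ∎

The condition on $\mu$ always holds for $\lambda=0$. For a convex leader it reads $\lambda<3\mu$.

### 3.3. Computation of the Hessian Inverse

Let $\kappa>1$ bound the condition number of $D$. Any solver, including the CG method for the squared system used in [7], passes the relative-error test once $\|r-Dd\|\le\delta\|r\|/\sqrt\kappa$.

One further Hessian-vector product allows the rescaling
$$d\leftarrow\frac{d^\top r}{d^\top Dd}\,d ,$$
a line search also used for Uzawa methods in [10]. The new direction is the $D$-orthogonal projection of $p$ onto the line through $d$, so it passes the Galerkin test with the same $\delta$. For $\ell\ge c$, this raises the small-step tolerance from $1/k$ to $1/\sqrt k$.

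The failures constructed so far use worst-case solvers. Ordinary CG comes close to them. Put $\chi=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. We use two classical facts about $j$ steps of CG for $Dp=r$, started at zero. The output passes the Galerkin test with $\delta=1/\cosh(j\chi)$. Moreover, this relative error is attained for some $r$ and some $D$ of condition number $\kappa$ (apply [8] with the eigenvalues at the Chebyshev extreme points).

**Proposition 3.8 (Number of CG steps).** *Consider (2.1) with $j\ge1$ CG steps per solve, on points of $\mathcal F(\ell)$ where $D(z^*)$ has condition number at most $\kappa$.*

*(i) If $j\ge\log(4k)/(2\chi)$, the method converges locally and linearly at every such point for small $\eta$.*

*(ii) If $j<\log(k)/(2\chi)$, there is such a point, of a quadratic game, that is unstable for every $\eta>0$.*

*Proof.* (i) We have $\cosh^2(j\chi)>k+\frac12$, and $k+\frac12>1+k^2/4$ for $1\le k\le2$. Thus $\delta$ is below the Galerkin value in Corollary 3.5. By continuity of $D$, this remains true uniformly near $z^*$.

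(ii) Take an extremal pair $(D,r)$, so that $\alpha=0$ and $\sqrt{1+\beta}=\coth(j\chi)$. Pass to coordinates with $D=I$. The solver remains a positively homogeneous map $p\mapsto d$. Put $s=c/\sqrt{1+\beta}$, and scale $r$ so that $\|w\|^2=(1+\varepsilon)s(s+c)^2$. Define a quadratic game with a scalar leader by
$$B^\top=\frac ds+\frac w{s+c},\qquad A=-s-\frac{\|d\|^2}{s^2}.$$
Since $w\perp d$, we have $S=\varepsilon s>0$. As $\varepsilon\to0$,
$$-A\to s+\frac{(s+c)^2}{\beta s}=\frac{2c}{\sqrt{1+\beta}-1}=c(e^{2j\chi}-1)<\ell .$$
So the game lies in $\mathcal F(\ell)$ for small $\varepsilon$. At $z_0=(1,d/s)$ we have $u=-s$ and $v=w/(s+c)$, and the exact direction is $cv-B^\top u=d+w$. CG therefore returns $d$, and $z_1=(1+\eta s)z_0$. By homogeneity, the trajectory from every positive multiple of $z_0$ diverges. ∎

The required number of steps is thus $\log(k)/(2\chi)+O(\sqrt\kappa)$, where $1/(2\chi)\sim\sqrt\kappa/4$ for large $\kappa$.

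## 4. Toy Examples

The four critical errors for a convex leader can be checked by hand on one game. Take $f=\mathrm{Re}(x\bar y)-\frac12|y|^2$, $c=1$, and the solver $d=mp$ with $m\in\mathbb C$. Its relative error is $|1-m|$, and it is Galerkin when $\mathrm{Re}\,m=|m|^2$. The eigenvalues of the iteration are $1+\eta s$, where $s^2+2ms+m=0$.

| Step size | Solver | $m$ | Marginal root $s$ | Relative error |
|---|---|---|---|---|
| $\eta=1$ | general | $4/3$ | $-2$ | $1/3$ |
| $\eta=1$ | Galerkin | $(4-2i)/5$ | $-1+i$ | $1/\sqrt5$ |
| $\eta\to0$ | general | $1/(2+2\sqrt2\,i)$ | $i/\sqrt2$ | $\sqrt3/2$ |
| $\eta\to0$ | Galerkin | $(1-2i)/5$ | $i$ | $2/\sqrt5$ |

In three of the four cases the critical solver rotates the exact direction. These thresholds cannot be seen by testing real multiples of the Hessian inverse.

## 5. Conclusion

We determined which convex accuracy tests make inexact HessianFR locally convergent, and computed the critical tolerances for small steps and for full Newton steps. The tolerances depend on the leader's nonconvexity, and Galerkin orthogonality enlarges them substantially.

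The results are local. We do not decide the boundary case, in which a test only touches the critical set. The sharp statements assume $\eta_{y1}=0$; a large gradient ascent term and adaptive preconditioning remain open. For CG itself, the two bounds on the number of steps differ by $\log(2)/\chi$.

## References

1. C. Bacuta, *A unified approach for Uzawa algorithms*, SIAM J. Numer. Anal., 44 (2006).
2. J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal., 34 (1997), pp. 1072–1092.
3. T. Chaffey, F. Forni, and R. Sepulchre, *Graphical nonlinear system analysis*, IEEE Trans. Automat. Control, 68 (2023).
4. L. Chen and J. Wei, *Transformed primal-dual methods for nonlinear saddle point systems*, arXiv:2208.02444.
5. H. C. Elman and G. H. Golub, *Inexact and preconditioned Uzawa algorithms for saddle point problems*, SIAM J. Numer. Anal., 31 (1994), pp. 1645–1661.
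6. Y. G. Evtushenko, *Iterative methods for solving minimax problems*, USSR Comput. Math. Math. Phys., 14 (1974), pp. 52–63.
7. Y. Gao, H. Liu, M. K. Ng, and M. Zhou, *HessianFR: An efficient Hessian-based Follow-the-Ridge algorithm for minimax optimization*, arXiv:2205.11030.
8. A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979).
9. H. Hu and D. Simchi-Levi, *Beyond second-order stationarity: Finding local minimax points with gradient and comparison oracles*, arXiv:2611.38362.
10. Q. Hu and J. Zou, *An iterative method with variable relaxation parameters for saddle-point problems*, SIAM J. Matrix Anal. Appl., 23 (2001).
11. Q. Hu and J. Zou, *Two new variants of nonlinear inexact Uzawa algorithms for saddle-point problems*, Numer. Math., 93 (2002), pp. 333–359.
12. C. Jin, P. Netrapalli, and M. Jordan, *What is local optimality in nonconvex-nonconcave minimax optimization?*, ICML, 2020.
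13. L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016).
14. H. Li, F. Farnia, S. Das, and A. Jadbabaie, *On convergence of gradient descent ascent: A tight local analysis*, ICML, 2022.
15. R. Pates, *The scaled relative graph of a linear operator*, arXiv preprint, 2021.
16. E. K. Ryu, R. Hannah, and W. Yin, *Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry*, Math. Program., 194 (2022).
17. M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958).
18. Y. Wang, G. Zhang, and J. Ba, *On solving minimax optimization locally: A Follow-the-Ridge approach*, ICLR, 2020.
19. G. Zames, *On the input-output stability of time-varying nonlinear feedback systems, Parts I and II*, IEEE Trans. Automat. Control, 11 (1966).
20. G. Zhang, K. Wu, P. Poupart, and Y. Yu, *Newton-type methods for minimax optimization*, arXiv:2006.14592.
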